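\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
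\newcommand{\bC}{\mathbf{C}}

\title{Trajectory fitting for hidden rough processes: generic identifiability of analytic mean-reverting models from one scalar path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-dimensional process $X^\ve$ solves a stochastic Volterra equation with kernel $u^{\alpha-1/2}/\Gamma(\alpha+1/2)$, $\alpha\in(0,1/2)$, and noise of size $\ve\to0$. Only a scalar function $h(X^\ve_t)$ is observed on $[0,T]$. The drift, the link $h$ and the starting point are unknown. We consider real analytic models whose noiseless trajectory converges to an equilibrium with real negative eigenvalues and an observable linearization. Suppose that the true eigenvalues are simple and non-resonant, that the true starting point lies in the immediate basin of the equilibrium outside a null set, and that $\alpha+1/2$ is not a fraction with numerator at most $d$. We prove that no model of this class with fewer than $d$ factors has the same noiseless output, and that those with $d$ factors and the same output are affine copies of the true model. This is false for ordinary differential equations. It follows that the trajectory fitting estimator is consistent, up to affine maps, on compact nonparametric classes. It is asymptotically normal with rate $\ve^{-1}$ in analytic parametric models without affine redundancy.
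\end{abstract}

\section{Introduction}

Stochastic Volterra equations with a singular kernel are a standard description of rough volatility \cite{GJR,ALP}. Their statistical theory is recent. The roughness index is estimated from prices in \cite{CHLRS}, and the drift of an ergodic Volterra Ornstein--Uhlenbeck process in \cite{BFK}. Gloter and Yoshida study the equation
\begin{equation}\label{eq:sde}
X^\ve_t=x_0+\ve\int_0^tK(t-s)a(X^\ve_s)\,dB_s+\int_0^tK(t-s)b(X^\ve_s)\,ds
\end{equation}
with a parametric drift, as $\ve\to0$. In \cite{GY1} they show that the trajectory fitting estimator (TFE, see \cite{Kut}) is consistent and asymptotically normal. In \cite{GY2} they construct an efficient estimator from discrete data.

Both papers require the whole state to be observed, and both assume that the noiseless trajectory identifies the parameter. The sufficient condition for a non-degenerate limit in \cite[Proposition 4.3]{GY1} allows at most $d$ parameters. In the motivating application, however, prices give access to one number per date, the volatility. It is a function $h(X_t)$ of hidden factors, and the number of factors, their drift and the link $h$ all have to be chosen. This raises the question of how much of the model one scalar path determines.

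For ordinary differential equations, that is for $K=1$, it determines little. Every diffeomorphism of the state space turns a model into another one with the same output. Even with controlled inputs, minimal realizations are unique only up to a diffeomorphism \cite{Sus}, and uniqueness up to a linear map is a feature of linear systems \cite{Kal}. Recent work on differential equations treats identification from one fully observed trajectory \cite{Shu}, from one random input \cite{BHOT}, and with an unknown observation map \cite{LBB}. For fractional equations, identifiability of linear input-output models is studied in \cite{Ala}, and the absence of nonlinear invariant manifolds in \cite{BP}. We know of no published uniqueness theorem for a hidden nonlinear fractional system observed along one trajectory.

We prove that, with the fractional kernel, the noiseless scalar output of a generic mean-reverting analytic model determines the minimal number of factors. It also determines $b$, $h$ and $x_0$ up to an affine change of the hidden coordinates. The assumptions are those listed in the abstract, and the precise statement is Theorem~\ref{th:main}. No parametric form is imposed, so that one function of one variable determines $d+1$ functions of $d$ variables. The theorem covers every $\alpha$ when $d=1$, every $\alpha\ne1/6$ when $d=2$, and every $\alpha$ outside an explicit finite set in each dimension. We deduce the consistency of the TFE in hidden models, a consistent estimator of $d$, and a central limit theorem.

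The proof writes the trajectory as a mixture of exponentials and continues the mixing density to the Riemann surface of the logarithm. Each eigenvalue of the drift at the equilibrium creates one singularity for each branch of its $1/(\alpha+1/2)$-th power. Each singularity satisfies a first order equation, whose coefficient can be read from the output. With $d+1$ branches we obtain $d(d+1)$ functions, and we show that they determine the $d(d+1)$ entries of $\nabla b(X_t)$ and $\nabla h(X_t)$. When $K=1$ there is only one branch. The use of singularities as a derivation comes from \'Ecalle's theory of resurgence \cite{Eca}; see \cite{Cos} for nonlinear differential systems. Our integration paths are modelled on those of Sauzin \cite{Sau1,Sau2}. We prove everything that we need from this theory.

Section~\ref{S:model} states the assumptions and the identifiability theorem, which is proved in Section~\ref{S:ident}. Consistency is treated in Section~\ref{S:cons} and asymptotic normality in Section~\ref{S:clt}. Section~\ref{S:ex} gives examples. Two lemmas on analytic continuation are proved in Section~\ref{S:app}.

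\section{Model and assumptions}\label{S:model}

We fix $T>0$ and a known $\alpha\in(0,1/2)$, and set
\[
\gamma=\alpha+\tfrac12,\qquad K(u)=u^{\gamma-1}/\Gamma(\gamma).
\]
Convolution in time is denoted by $\star$. A \emph{system} of dimension $d$ is a triple $S=(x_0,b,h)$, where $x_0\in\R^d$, and $b:\R^d\to\R^d$ and $h:\R^d\to\R$ are real analytic. Its \emph{trajectory} and its \emph{output} are
\begin{equation}\label{eq:det}
X=x_0+K\star b(X),\qquad y_t=h(X_t).
\end{equation}
If $A(x)=Mx+n$ is an invertible affine map, the system $(Ax_0,\,Mb\circ A^{-1},\,h\circ A^{-1})$ has trajectory $AX$ and the same output. We say that it is \emph{conjugate} to $S$.

A system is \emph{admissible} if it satisfies the following condition.

\begin{assumption}\label{A:adm}
The trajectory exists on $[0,\infty)$ and converges to a zero $\bar x$ of $b$. All eigenvalues of $\Lambda=-\nabla b(\bar x)$ are real and positive. The row vector $C=\nabla h(\bar x)$ annihilates no eigenvector of $\Lambda$.
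\end{assumption}

The last requirement is the usual observability of the linearized system. The next two conditions concern the true system only.

\begin{assumption}\label{A:res}
The matrix $\Lambda$ has simple eigenvalues $0<\lambda_1<\dots<\lambda_d$. None of the numbers $\omega_i=\lambda_i^{1/\gamma}$ is a sum of two or more of them, repetitions being allowed.
\end{assumption}

\begin{assumption}\label{A:order}
The number $\gamma$ is not a fraction $p/q$ with integers $1\le p\le d$ and $q\ge1$.
\end{assumption}

Under \ref{A:adm} and \ref{A:res} there is exactly one affine change of coordinates after which
\begin{equation}\label{eq:normal}
\bar x=0,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad C=(1,\dots,1).
\end{equation}
We call the result the \emph{normal form} of the system. The set of starting points whose trajectory converges to $\bar x$ is open, by Lemma~\ref{lem:density} below. The \emph{immediate basin} $\cB$ is the connected component of this set that contains $\bar x$.

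\begin{theorem}\label{th:main}
Let $b$ be real analytic, with a zero $\bar x$ satisfying \ref{A:res}. There is a relatively closed set $\cZ\subset\cB$, which is locally the zero set of a nonzero real analytic function and hence Lebesgue null, such that the following holds for every $x_0\in\cB\setminus\cZ$.

1) A real analytic function $g:\R^d\to\R$ such that $g(X_t)=0$ for $t\in[0,T]$ is identically zero.

2) Assume \ref{A:order}, and let $h$ be any link for which $S=(x_0,b,h)$ is admissible. Let $\tilde S$ be an admissible system of dimension $\tilde d$ with the same output as $S$ on $[0,T]$. Then $\tilde d\ge d$. If $\tilde d=d$, then $\tilde S$ is conjugate to $S$.
\end{theorem}

We call a system \emph{generic} if it satisfies \ref{A:adm} and \ref{A:res} and if $x_0\in\cB\setminus\cZ$, where $\cZ$ is the set constructed in Proposition~\ref{prop:generic}. The competitor $\tilde S$ need not be generic.

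\begin{remark}
Point 1) holds for every $\alpha$ and concerns the fully observed setting of \cite{GY1}. Take an analytic family $b(\cdot,\theta)$ such that the theorem applies to $b(\cdot,\theta^\star)$ and $x_0$. Convolution with $K$ is injective. Hence the noiseless contrast of \cite{GY1} vanishes at $\theta$ only if $b(\cdot,\theta)=b(\cdot,\theta^\star)$ on $\R^d$. For the same reason, the matrix $\mathcal J(\theta^\star)$ of \cite{GY1} is invertible as soon as the vector fields $\partial_{\theta_u}b(\cdot,\theta^\star)$ are linearly independent, whatever their number.
\end{remark}

We now describe the statistical model. Let $(S_\theta)_{\theta\in\Theta}$ be a family of admissible systems, with outputs $y(\theta)$, and let $S_{\theta^\star}=(x_0,b,h)$ be the true one. The process $X^\ve$ solves \eqref{eq:sde}, where $B$ is a Brownian motion of any dimension and $a$ is locally Lipschitz. The coefficient $a$ may be unknown or degenerate. We observe $y^\ve_t=h(X^\ve_t)$ for $t\in[0,T]$, and the TFE is a measurable choice of
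\[
\hat\theta_\ve\in\argmin_{\theta\in\Theta}Q_\ve(\theta),\qquad
Q_\ve(\theta)=\int_0^T|y^\ve_t-y_t(\theta)|^2dt .
\]
If $X^\ve$ explodes by time $T$, the estimators are defined arbitrarily.

\section{Identifiability}\label{S:ident}

In this section all systems are admissible, and their equilibria are placed at the origin. The proof of Theorem~\ref{th:main} comes at the end, after several lemmas.

\subsection{The mixing density}

Let $U$ be an open subset of the Riemann surface of the logarithm, star-shaped with respect to $0$. A \emph{density} on $U$ is a holomorphic function which is $O(|\sigma|^{\gamma-1})$ at $0$, locally uniformly in $\arg\sigma$. Densities are multiplied by
\[
u*v(\sigma)=\int_0^\sigma u(\sigma')v(\sigma-\sigma')\,d\sigma'.
\]
We adjoin a unit to this algebra. The element $c+u$ has \emph{constant term} $c$, and its Laplace transform is $c+\int_0^\infty e^{-\sigma t}u(\sigma)\,d\sigma$. If the components of a vector density $f$ are bounded by $MK(|\sigma|)$ on a segment issued from $0$, then on this segment
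\begin{equation}\label{eq:powers}
|f^{*k}(\sigma)|\le M^{|k|}\frac{|\sigma|^{|k|\gamma-1}}{\Gamma(|k|\gamma)}
\end{equation}
for every nonzero multi-index $k$. Thus $f$ can be substituted in any convergent power series $g(x)=\sum_kg_kx^k$. We write $g[f]=\sum_kg_kf^{*k}$. Its constant term is $g(0)$.

We introduce the angles
\[
\varphi_j=(2j+1)\pi/\gamma-\pi,\qquad j\ge0 .
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:density}
There are $\varphi_*,r_0>0$ and a $\mathbb C^d$-valued density $f$ on the set $\{\arg\sigma>-\varphi_*\}$ deprived of the cuts
\[
\{\arg\sigma=\varphi_j+2\pi k,\ |\sigma|\ge r_0\},\qquad j,k\ge0,
\]
with the following properties.

1) For every real analytic $g$, the function $g(X_t)$ is real analytic in $t>0$, and for large $t$ it is the Laplace transform of $g[f]$.

2) We have
\begin{equation}\label{eq:f}
e^{\ii\pi\gamma}\sigma^\gamma f-b[f]=\nu,
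\end{equation}
where $\nu$ is a density whose only cuts are those with $k\ge1$.

If the system depends analytically on a parameter, with $b(0)=0$, then the trajectory still converges to $0$ for nearby values, and $f$ and $\nu$ depend analytically on the parameter.
\end{lemma}

By 1), two systems satisfy $g(X)=\tilde g(\tilde X)$ on $[0,T]$ if and only if $g[f]=\tilde g[\tilde f]$ near the origin. In that case both identities hold everywhere, by analytic continuation.

We call the ray $\arg\sigma=\varphi_j$ \emph{clean} if it carries no cut with $k\ge1$. The ray $\varphi_0$ is always clean. Since $\varphi_j-\varphi_{j'}=2\pi(j-j')/\gamma$, Assumption~\ref{A:order} implies that $\varphi_0,\dots,\varphi_d$ are clean and that $e^{\ii\varphi_0},\dots,e^{\ii\varphi_d}$ are distinct.

When we work along a clean ray, we put $\sigma=e^{\ii\varphi_j}s$ and replace each density $u$ by $e^{\ii\varphi_j}u(e^{\ii\varphi_j}s)$, without changing notation. This preserves the product $*$, and \eqref{eq:f} becomes
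\begin{equation}\label{eq:frot}
s^\gamma f+b[f]=-\nu .
\end{equation}
For some $\kappa\in(0,1)$, $\nu$ is holomorphic on the sector $|\im s|\le\kappa\re s$, and so is $f$ outside $[r_0,\infty)$. We say that $u$ is \emph{regular} at $\omega>0$ if its restriction to $\im s>0$ extends holomorphically to a neighbourhood of $\omega$. The other points $\omega>0$ form the set $\Sing u$.

To study a point $\omega$, we take small $\delta,\kappa_0>0$ and set
\[
V=\{\tau:\ 0<\re\tau<2\delta,\ |\im\tau|<\kappa_0\re\tau\},\qquad V_+=V\cap\{\im\tau>0\},
\]
\[
s=\omega-\delta+\tau,\qquad \cT(c+u)(\tau)=u(s)\quad(\tau\in V_+).
\]
Let $\cH$ be the space of bounded holomorphic functions on $V$. For functions on $V_+$, we write $F\equiv G$ if $F-G$ is the restriction of an element of $\cH$. An element $k=c+u$ acts by
\[
k*F(\tau)=cF(\tau)+\int_0^\tau u(\tau-\tau')F(\tau')\,d\tau'.
\]
This action preserves $\cH$. If $c=0$, its norm is $O(\delta^\gamma)$, both on $\cH$ and on the bounded functions on any ray of $V$.

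\begin{lemma}\label{lem:chain}
Let $\Sigma$ be the set of nonempty sums of elements of a finite subset of $(0,\infty)$, repetitions being allowed.

1) If $\Sigma$ contains $\lambda^{1/\gamma}$ for every eigenvalue $\lambda$ of $\Lambda$, then $\Sing g[f]\subset\Sigma$ for every $g$.

2) Suppose that $\omega\notin\Sigma+\Sigma$ and $\Sing f\cap(0,\omega)\subset\Sigma$. For $\delta$ small enough, and then $\kappa_0$ small enough,
\begin{equation}\label{eq:chain}
\cT g[f]\equiv\nabla g[f]*\cT f\qquad\text{for every }g .
\end{equation}
Consider an analytic family with real eigenvalues, in which the hypothesis of 1) holds at one value of the parameter. Then \eqref{eq:chain} holds for nearby values with the same $\omega$ and $V$, and the remainder is an analytic function of the parameter with values in $\cH$.
\end{lemma}

We set $\bL=-\nabla b[f]$ and $\bC=\nabla h[f]$. Their constant terms are $\Lambda$ and $C$. In the situation of 2), let $F=\cT f$ and $Y=\cT h[f]$. Then \eqref{eq:frot} and \eqref{eq:chain} give
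\begin{equation}\label{eq:lin}
s^\gamma F\equiv\bL*F,\qquad Y\equiv\bC*F .
\end{equation}
We shall use the following observation twice. Suppose that an operator differs from an invertible constant matrix by $O(\delta^\gamma)$, both on $\cH$ and on each ray. For small $\delta$ it is inverted by the same Neumann series on all these spaces. So a function on $V_+$ which is bounded on each ray, and whose image is $\equiv0$, is itself $\equiv0$.

\begin{lemma}\label{lem:regular}
Let $\omega$ be as in Lemma~\ref{lem:chain} 2). If $\omega^\gamma$ is not an eigenvalue of $\Lambda$, then $h[f]$ is regular at $\omega$. If $h[f]$ is regular at $\omega$, then so is $f$.
\end{lemma}

\begin{proof}
In the first case the operator $F\mapsto s^\gamma F-\bL*F$ is within $O(\delta^\gamma)$ of the invertible matrix $\omega^\gamma-\Lambda$. Hence $F\equiv0$ and $Y\equiv0$. In the second case $Y\equiv0$ for small $\delta$. By \ref{A:adm} there are matrices with $J_1(\omega^\gamma-\Lambda)+J_2C=I$. The operator $F\mapsto J_1(s^\gamma F-\bL*F)+J_2\bC*F$ is within $O(\delta^\gamma)$ of the identity, so \eqref{eq:lin} gives $F\equiv0$.
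\end{proof}

\subsection{A linear inverse problem}

From now on the system satisfies \ref{A:res} and is in normal form. Let $\cA_r$ be the space of elements $c+u$, where $u$ is continuous on $\{0\le\arg\sigma\le\varphi_d+1,\ 0<|\sigma|\le r\}$ and holomorphic in its interior, with finite norm
\[
\|c+u\|_r=|c|+\frac{\Gamma(\gamma)^2}{\Gamma(2\gamma)}\,r^\gamma\sup|\sigma|^{1-\gamma}|u(\sigma)| .
\]
It is a Banach algebra. The map $\partial(c+u)=\sigma u$ is a derivation of norm at most $r$. A fixed element without constant term has norm $O(r^\gamma)$ as $r\to0$, and we decrease $r$ whenever needed.

For $1\le i\le d$ and $\zeta\in\mathbb C$, consider the equations
\begin{equation}\label{eq:wkb}
\lambda_i(1+q+\zeta\partial)^\gamma w=\bL*w,\qquad \bC*w=1,
\end{equation}
with unknown $(q,w)\in\cA_r\times\cA_r^d$. Here $q$ acts through the product $*$, and the power is defined by the binomial series. In the next lemma $(\bL,\bC)$ is any pair with entries in $\cA_r$, and $e_1,\dots,e_d$ is the canonical basis.

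\begin{lemma}\label{lem:inverse}
1) There is $c>0$, independent of $r$, with the following property. If $|\zeta|r\le c$ and $\|\bL-\Lambda\|_r+\|\bC-C\|_r\le c$, then \eqref{eq:wkb} has a unique solution $(q_i(\zeta),w_i(\zeta))$ in a ball of fixed radius around $(0,e_i)$. It is holomorphic in all the data. If $(\bL,\bC)$ has constant term $(\Lambda,C)$, the solution has constant term $(0,e_i)$.

2) Let two pairs have constant term $(\Lambda,C)$. If, for each $i$, they give the same $q_i(\zeta)$ at $d+1$ distinct values of $\zeta$, then they are equal. Likewise, a perturbation without constant term of such a pair is zero if the first variations of these $q_i(\zeta)$ vanish.
\end{lemma}

\begin{proof}
1) Near $(0,e_i)$ and for small $c$, the differential of \eqref{eq:wkb} with respect to $(q,w)$ is uniformly close to the constant matrix
\begin{equation}\label{eq:matrix}
(q,u)\longmapsto\big(\gamma\lambda_iq\,e_i+(\lambda_i-\Lambda)u,\ Cu\big).
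\end{equation}
This matrix is invertible by \eqref{eq:normal}. The contraction principle applies, with constants independent of $r$. The assertion on constant terms follows by taking constant terms in \eqref{eq:wkb}.

2) At $(\bL,\bC)=(\Lambda,C)$ the solution is $(0,e_i)$ for all $\zeta$. We compute its first variation $(q,u)$ in a direction $(L,E)$ without constant term. Put $x=\zeta\sigma$ and $p(x)=\lambda_i(1+x)^\gamma$. Since $\partial e_i=0$, the linearized equations hold pointwise in $\sigma$ and read
\[
(p(x)-\Lambda)u+\frac{p(x)-\lambda_i}{x}\,q\,e_i=Le_i,\qquad Cu+E_i=0 .
\]
Eliminating $u$, we find that $q(\sigma)$ equals
\[
\rho_\sigma(x)=x\Big(E_i(\sigma)+\sum_{k=1}^d\frac{L_{ki}(\sigma)}{p(x)-\lambda_k}\Big).
\]
This is the product of $x/\prod_k(p(x)-\lambda_k)$, which is holomorphic and nonzero near $0$, and of a polynomial of degree at most $d$ in $p(x)$. That polynomial determines $(E_i,L_{1i},\dots,L_{di})(\sigma)$, and $p'(0)\neq0$. So the Taylor coefficients of $\rho_\sigma$ of orders $0,\dots,d$ are the image of this vector under a fixed invertible matrix.

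Now let $(L,E)$ be the difference of the two pairs. Set
\[
n(\sigma)=|L(\sigma)|+|E(\sigma)|,\qquad M(r)=\sup_{|\sigma|\le r}|\sigma|^{1-\gamma}n(\sigma).
\]
Fix a small $\sigma$ and apply 1) with $r=|\sigma|$. Both pairs are within $O(r^\gamma)$ of $(\Lambda,C)$, and Cauchy's estimates bound the second derivative of the solution map uniformly in $r$ and $\zeta$. Therefore the difference of the two values of $q_i(x/\sigma)$ at the point $\sigma$ is
\[
\rho_\sigma(x)+e_\sigma(x),\qquad \sup_{|x|\le c}|e_\sigma(x)|=O\big(r^{2\gamma-1}M(r)\big),
\]
where $e_\sigma$ is holomorphic. This sum has $d+1$ distinct zeros $x_0,\dots,x_d$ of modulus $O(r)$. Dividing it by $\prod_j(x-x_j)$, we see that its Taylor coefficients of orders $0,\dots,d$ are $O(r)$ times its supremum on $|x|\le c$. After summing over $i$, we get
\[
n(\sigma)=O\big(r\,n(\sigma)\big)+O\big(r^{2\gamma-1}M(r)\big),\qquad r=|\sigma| .
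\]
Thus $M(r)=O(r^\gamma)M(r)$, and $M(r)=0$ for small $r$. In the infinitesimal case the first variation has the same expansion $\rho_\sigma+e_\sigma$, and the proof is unchanged.
\end{proof}

\subsection{The singularities of the output}

We fix $i$ and a clean ray $\varphi_j$ with $j\le d$. By \ref{A:res}, Lemma~\ref{lem:chain} applies at $\omega=\omega_i$, with $\Sigma$ generated by $\omega_1,\dots,\omega_d$. We set
\[
\zeta_{ij}=e^{-\ii\varphi_j}/\omega_i,\qquad (q,w)=(q_i(\zeta_{ij}),w_i(\zeta_{ij})),
\]
and we denote by $D$ the pointwise multiplication by $s/\omega-1=(\tau-\delta)/\omega$.

\begin{lemma}\label{lem:structure}
For small $\delta$, we have
\begin{equation}\label{eq:structure}
DY\equiv q*Y,\qquad \cT g[f]\equiv\nabla g[f]*w*Y\quad\text{for every }g .
\end{equation}
\end{lemma}

\begin{proof}
We identify an element $k$ with the operator $k*$. In the rotated variable, the Leibniz rule gives $D\circ k=k\circ D+\zeta_{ij}\partial k$. Put $R=D-q$ and $w^{(n)}=(q+\zeta_{ij}\partial)^nw$. Then $D\circ w^{(n)}=w^{(n+1)}+w^{(n)}\circ R$, and by induction
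\[
D^n\circ w=w^{(n)}+\Big(\sum_{l=0}^{n-1}D^{n-1-l}\circ w^{(l)}\Big)\circ R .
\]
We sum these identities with the coefficients of $s^\gamma=\lambda_i(1+D)^\gamma$. The series converge for small $\delta$, and \eqref{eq:wkb} yields
\[
(s^\gamma-\bL)\circ w=W\circ R,
\]
where $W$ is an operator within $O(\delta^\gamma)$ of $\gamma\lambda_ie_i$, on $\cH$ and on each ray.

Let $Y_1=\bC*F$ and $F_1=F-w*Y_1$. From \eqref{eq:lin} and $\bC*w=1$, we obtain
\[
W(RY_1)+(s^\gamma-\bL)F_1\equiv0,\qquad \bC*F_1=0 .
\]
As an operator acting on $(RY_1,F_1)$, the left side is within $O(\delta^\gamma)$ of the matrix \eqref{eq:matrix}. Hence $RY_1\equiv0$ and $F_1\equiv0$. Since $Y\equiv Y_1$, the result follows from \eqref{eq:chain}.
\end{proof}

The next lemma allows us to cancel $Y$ in such relations.

\begin{lemma}\label{lem:cancel}
There is a complex number $\mathfrak c_{ij}$, given by \eqref{eq:stokes} below, which vanishes if and only if $h[f]$ is regular at $\omega_i$. If $\mathfrak c_{ij}\ne0$, $k\in\cA_r$ and $k*Y\equiv0$, then $k=0$.
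\end{lemma}

\begin{proof}
The relation $DY-q*Y\in\cH$ is a linear Volterra equation of the second kind on each segment issued from $0$ that avoids $\delta$. It extends $Y$ holomorphically to $V\setminus[\delta,2\delta)$. Take two conjugate non-real rays $\Gamma_\pm$ of $V$, from $0$ to $\re\tau=2\delta$. For $t\ge0$ let $u_\pm(t)=\int_{\Gamma_\pm}e^{-\tau t}u(\tau)\,d\tau$, to which we add the constant term if there is one. We have $(u*v)_\pm=u_\pm v_\pm+O(e^{-2\delta t})$. By Cauchy's theorem, $u_+-u_-=O(e^{-2\delta t})$ if $u$ belongs to $\cH$ or to $\cA_r$. Hence $\phi=Y_+-Y_-$ satisfies
\[
\phi'+(\delta+\omega q_+)\phi=O(e^{-2\delta t}),\qquad q_+(t)=O(t^{-\gamma}).
\]
It follows that
\begin{equation}\label{eq:stokes}
\mathfrak c_{ij}=\lim_{t\to\infty}\phi(t)\exp\Big(\delta t+\omega\int_0^tq_+(t')\,dt'\Big)
\end{equation}
exists, and that the error at time $t$ is $O(e^{-\delta t+o(t)})$.

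If $Y$ is holomorphic near $\delta$, the contour $\Gamma_+-\Gamma_-$ can be moved to the right of $\delta$, so $\mathfrak c_{ij}=0$. Conversely, let $\mathfrak c_{ij}=0$, so that $\phi(t)=O(e^{-2\delta t+o(t)})$. For $\re z<0$,
\[
\int_{\Gamma_+-\Gamma_-}\frac{Y(\tau)}{\tau-z}\,d\tau=\int_0^\infty e^{zt}\phi(t)\,dt,
\]
and the right side is holomorphic for $\re z<2\delta$. The Cauchy integral on the left is holomorphic between the two rays, and its jump across $\Gamma_+$ is $\pm2\pi\ii Y$. So $Y$ extends holomorphically to the triangle between the rays, which contains $\delta$.

Finally let $\mathfrak c_{ij}\neq0$ and $k*Y\equiv0$. Then $k_+\phi=O(e^{-2\delta t})$, and so $k_+(t)=O(e^{-\delta t/2})$. The constant term of $k$ is therefore zero, and $\int_0^{2\delta}e^{-\tau t}k(\tau)\,d\tau=O(e^{-\delta t/2})$. The same argument with a Cauchy integral shows that $k$ vanishes on $(0,\delta/2)$. By analyticity, $k=0$.
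\end{proof}

\begin{proposition}\label{prop:generic}
Let $\cZ$ be the set of $x_0\in\cB$ such that $f$ is regular at some $\omega_i$ along some clean ray $\varphi_j$ with $j\le d$. Then $\cZ$ is locally the zero set of a nonzero real analytic function.
\end{proposition}

\begin{proof}
The set $\cZ$ does not depend on $h$, so we take $h(x)=Cx$. By Lemmas~\ref{lem:regular} and \ref{lem:cancel}, $\cZ$ is defined by $\prod_{i,j}|\mathfrak c_{ij}|^2=0$. The matrix $\Lambda$ does not depend on $x_0$. Therefore the preceding constructions can be made with the same $V$ for all $x_0$ in a complex neighbourhood of a given point of $\cB$, and the limit \eqref{eq:stokes} is uniform there. So each $\mathfrak c_{ij}$ is holomorphic in $x_0$ on that neighbourhood.

At $x_0=0$ we have $f=0$ and $q=0$. The derivative of the trajectory with respect to $x_0$, in the direction $e_i$, is $E_\gamma(-\lambda_it^\gamma)e_i$, where $E_\gamma$ is the Mittag-Leffler function. Its density is
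\begin{equation}\label{eq:ML}
\frac{\sin\pi\gamma}{\pi}\,
\frac{\lambda_i\sigma^{\gamma-1}}{(e^{\ii\pi\gamma}\sigma^\gamma+\lambda_i)(e^{-\ii\pi\gamma}\sigma^\gamma+\lambda_i)}\,e_i ,
\end{equation}
which has a simple pole at $\sigma=\omega_ie^{\ii\varphi_j}$. The corresponding derivative of $\mathfrak c_{ij}$ is a nonzero multiple of the residue. Hence $0$ is not an interior point of $\cZ$. By analyticity the interior of $\cZ$ is both open and closed in the connected set $\cB$, so it is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $x_0\in\cB\setminus\cZ$. For 1), choose any linear $h$ which makes the system admissible. In both parts we put $S$ in normal form. By Lemma~\ref{lem:regular}, each $\omega_i$ belongs to $\Sing h[f]$ along each clean ray $\varphi_j$, $j\le d$. So all the corresponding $\mathfrak c_{ij}$ are nonzero.

1) If $g[f]=0$, then \eqref{eq:structure} and Lemma~\ref{lem:cancel}, along the ray $\varphi_0$, give $\nabla g[f]*w_i(\zeta_{i0})=0$ for all $i$. The matrix with columns $w_i(\zeta_{i0})$ has constant term $I$, so it is invertible over $\cA_r$ for small $r$. Hence $\nabla g[f]=0$. We iterate and take constant terms. All derivatives of $g$ vanish at $0$, so $g=0$.

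2) Objects attached to $\tilde S$ carry a tilde. We have $h[f]=\tilde h[\tilde f]$.

\emph{Step 1: the eigenvalues.} We work along $\varphi_0$, with $\Sigma$ generated by $\omega_1,\dots,\omega_d$. By Lemma~\ref{lem:chain} 1), $\Sing h[f]\subset\Sigma$, and $\Sing\tilde f$ has finitely many points in each bounded interval. Suppose that $\Sing\tilde f\setminus\Sigma$ is not empty, and let $\omega$ be its smallest element. Lemma~\ref{lem:regular} applies to $\tilde S$ at $\omega$. Since $\tilde h[\tilde f]$ is regular there, so is $\tilde f$, a contradiction. Thus $\Sing\tilde f\subset\Sigma$.

By \ref{A:res}, Lemma~\ref{lem:regular} now applies to $\tilde S$ at each $\omega_i$. As $\tilde h[\tilde f]$ is not regular there, $\lambda_i$ is an eigenvalue of $\tilde\Lambda$. Hence $\tilde d\ge d$. From now on we assume $\tilde d=d$. Then $\tilde S$ satisfies \ref{A:res}, and we put it in normal form, with the same $\Lambda$ and $C$ as $S$.

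\emph{Step 2: the first derivatives.} At $\omega_i$ along $\varphi_j$, the function $Y$ is the same for both systems. By \eqref{eq:structure}, $(q-\tilde q)*Y\equiv0$. Lemma~\ref{lem:cancel} gives
\[
q_i(\zeta_{ij})=\tilde q_i(\zeta_{ij}),\qquad 1\le i\le d,\quad 0\le j\le d .
\]
By \ref{A:order}, $\zeta_{i0},\dots,\zeta_{id}$ are distinct. Lemma~\ref{lem:inverse} yields $\bL=\tilde{\bL}$ and $\bC=\tilde{\bC}$, and consequently $w_i=\tilde w_i$.

\emph{Step 3: the higher derivatives.} Both $w$ and $Y$ are now common to the two systems. As in the proof of 1), an identity $g[f]=\tilde g[\tilde f]$ therefore implies $\nabla g[f]=\nabla\tilde g[\tilde f]$. Starting from $h$ and from the entries of $\nabla b$, we obtain, for all $t\ge0$,
\begin{equation}\label{eq:jets}
\nabla^kh(X_t)=\nabla^k\tilde h(\tilde X_t)\quad(k\ge0),\qquad
\nabla^kb(X_t)=\nabla^k\tilde b(\tilde X_t)\quad(k\ge1).
\end{equation}
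We let $t\to\infty$ and recall that $b(0)=\tilde b(0)=0$. The Taylor series at $0$ coincide, so $h=\tilde h$ and $b=\tilde b$.

\emph{Step 4: the starting point.} Let $v=\tilde X-X$. By \eqref{eq:jets} and analyticity, $h$ and $\nabla b$ are invariant under translation by $v_t$. It follows that $b(\tilde X_t)-b(X_t)=b(v_t)$, $\nabla b(v_t)=-\Lambda$, $h(v_t)=h(0)$ and $\nabla h(v_t)=C$. We differentiate $b(v_t)$ and $h(v_t)$ in $t$ and use $v_t\to0$. This gives $b(v_t)=-\Lambda v_t$ and $Cv_t=0$. Hence
\begin{equation}\label{eq:v}
v=v_0-K\star\Lambda v,\qquad Cv=0 .
\end{equation}
So $v_t=\sum_k(-\Lambda)^kv_0\,t^{k\gamma}/\Gamma(1+k\gamma)$, and $C\Lambda^kv_0=0$ for all $k$. By \eqref{eq:normal}, $v_0=0$. The two normal forms coincide.
\end{proof}

\section{Consistency}\label{S:cons}

In the following theorem the parameter set may be infinite dimensional.

\begin{theorem}\label{th:cons}
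Let $\Theta$ be a compact metric space, and let $S_\theta$ be admissible systems of dimension $d$ which depend continuously on $\theta$, for locally uniform convergence of the drift and the link. Assume \ref{A:order}, and that $S_{\theta^\star}$ is generic. Let $\Theta^\star$ be the set of $\theta$ such that $S_\theta$ is conjugate to $S_{\theta^\star}$. Then
\[
\dist(\hat\theta_\ve,\Theta^\star)\xrightarrow[\ve\to0]{\P}0 .
\]
Moreover, let $\Theta_1,\dots,\Theta_N$ be such compact families, of dimensions $1,\dots,N$, with $\Theta_d=\Theta$. Then $\hat d_\ve=\min\{k:\min_{\Theta_k}Q_\ve\le\ve\}$ equals $d$ with probability tending to one.
\end{theorem}

The proof needs a bound on the effect of the noise. Let $X$ be the true noiseless trajectory, and let $Z$ be the Gaussian process defined by
\[
Z_t=\int_0^tK(t-s)\nabla b(X_s)Z_s\,ds+\int_0^tK(t-s)a(X_s)\,dB_s .
\]
We write $\|\cdot\|$ for the norm of $\mathbf L^2([0,T])$.

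\begin{lemma}\label{lem:noise}
There are events $\Omega_\ve$, on which $X^\ve$ does not explode by time $T$, such that for all $p\ge1$,
\[
\P(\Omega_\ve^c)=O(\ve^p),\qquad
\E\Big[\big\|\ve^{-1}(y^\ve-y(\theta^\star))-\nabla h(X)Z\big\|^p\,;\,\Omega_\ve\Big]=O(\ve^p).
\]
\end{lemma}

\begin{proof}
We multiply $a$, $b$ and $h$ by a smooth function with compact support, equal to one within distance $2$ of $\{X_t:t\le T\}$. For the modified equation let $\Delta=X^\ve-X$. Lemmas 3.4 and 4.1 of \cite{GY1}, and the bound on increments in Section 2 of that paper, give uniformly on $[0,T]$
\[
\E|\Delta_t|^p\le c\ve^p,\qquad \E|\Delta_t-\ve Z_t|^p\le c\ve^{2p},\qquad \E|\Delta_t-\Delta_s|^p\le c|t-s|^{p\alpha}.
\]
The first and third bounds imply $\E|\Delta_t-\Delta_s|^p\le c\ve^{p/2}|t-s|^{p\alpha/2}$. By Kolmogorov's criterion, $\E\sup_{t\le T}|\Delta_t|^p\le c\ve^{p/2}$ for $p>2/\alpha$. We take $\Omega_\ve=\{\sup_{t\le T}|\Delta_t|<1\}$. On this event the original and modified solutions coincide, by local pathwise uniqueness. Taylor's formula for $h$ completes the proof.
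\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
By Gronwall's inequality, $\theta\mapsto y(\theta)$ is continuous with values in $\mathbf L^2([0,T])$. On $\Omega_\ve$, the definition of the estimator gives
\begin{equation}\label{eq:basic}
\|y(\hat\theta_\ve)-y(\theta^\star)\|\le2\|y^\ve-y(\theta^\star)\|=O_\P(\ve).
\end{equation}
By Theorem~\ref{th:main}, $y(\theta)=y(\theta^\star)$ only on $\Theta^\star$. The first assertion follows by compactness. The same theorem shows that $y(\theta^\star)$ is at a positive distance from the outputs of $\Theta_k$ when $k<d$. Since $Q_\ve(\theta^\star)=O_\P(\ve^2)$, the second assertion follows.
\end{proof}

\section{Asymptotic normality of the estimator}\label{S:clt}

Now $\Theta$ is a compact subset of $\R^{d_\Theta}$, and $\theta^\star$ is an interior point. The systems $S_\theta$, $\theta\in\Theta$, are admissible and of dimension $d$. The starting point, the drift and the link are real analytic in $(x,\theta)$, for $\theta$ in a neighbourhood of $\Theta$. If $S_{\theta^\star}$ is generic, the eigenvalues remain real and simple near $\theta^\star$. The normal form of $S_\theta$ is then defined near $\theta^\star$ and analytic in $\theta$.

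\begin{assumption}\label{A:param}
The system $S_\theta$ is conjugate to $S_{\theta^\star}$ only for $\theta=\theta^\star$. The normal form of $S_\theta$ has a nonzero derivative at $\theta^\star$ in every nonzero direction.
\end{assumption}

This condition is read on the coefficients, without solving any Volterra equation. Since conjugate systems have the same output, it is necessary for the noiseless contrast to have a unique and non-degenerate minimum. We show that it is also sufficient. We set
\[
\mathcal J=\int_0^T\nabla_\theta y_t(\theta^\star)^*\,\nabla_\theta y_t(\theta^\star)\,dt .
\]

\begin{proposition}\label{prop:J}
Assume \ref{A:order} and \ref{A:param}, and that $S_{\theta^\star}$ is generic. Then $\mathcal J$ is invertible.
\end{proposition}

\begin{proof}
We may suppose that $S_\theta$ is in normal form near $\theta^\star$. A dot denotes the derivative at $\theta^\star$ in a direction belonging to the kernel of $\mathcal J$. Then $\dot y=0$ on $[0,T]$, and hence everywhere. So the derivative of $h[f]$ vanishes.

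We fix $i$ and $j$, and keep $\cT$ and $V$ at their values for $\theta^\star$. By the last assertion of Lemma~\ref{lem:chain}, the proof of Lemma~\ref{lem:structure} applies for $\theta$ near $\theta^\star$, with $D=s/\omega_i(\theta)-1$. The remainders in \eqref{eq:structure} are given by Neumann series, so they are differentiable in $\theta$ with values in $\cH$. We differentiate $DY\equiv q*Y$. Since $\dot Y=0$ and $\dot D=-(\dot\omega_i/\omega_i)(1+D)$, we find
\[
\Big(\frac{\dot\omega_i}{\omega_i}(1+q)+\dot q\Big)*Y\equiv0 .
\]
By Lemma~\ref{lem:cancel} the bracket is zero. Its constant term gives $\dot\omega_i=0$, and then $\dot q=0$. Thus $\Lambda$ and all $\zeta_{ij}$ have zero derivative. By Lemma~\ref{lem:inverse} 2), so have $\bL$ and $\bC$, and consequently $\dot w=0$.

Next we differentiate the second relation of \eqref{eq:structure}, for a function $g$ which may depend on $\theta$. With Lemma~\ref{lem:cancel}, it shows that if $g[f]$ has zero derivative, then so has $\nabla g[f]$. Hence $\nabla^kh[f]$ for $k\ge0$, and $\nabla^kb[f]$ for $k\ge1$, have zero derivative. Their constant terms give $\dot h=0$ and $\dot b=0$. With $v=\dot X$, what remains of these identities is
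\[
\nabla^{k+1}h(X_t)v_t=0\quad(k\ge0),\qquad \nabla^{k+1}b(X_t)v_t=0\quad(k\ge1).
\]
By analyticity, $x\mapsto\nabla h(x)v_t$ is zero and $x\mapsto\nabla b(x)v_t$ is constant. So $v$ satisfies \eqref{eq:v}, and $\dot x_0=v_0=0$. The derivative of the normal form vanishes, and by \ref{A:param} the direction is zero.
\end{proof}

\begin{theorem}\label{th:clt}
Assume \ref{A:order} and \ref{A:param}, and that $S_{\theta^\star}$ is generic. Then, in $\mathbf L^p$ for every $p\ge1$,
\[
\frac{\hat\theta_\ve-\theta^\star}{\ve}\xrightarrow[\ve\to0]{}
\mathcal J^{-1}\int_0^T\nabla_\theta y_t(\theta^\star)^*\,\nabla h(X_t)Z_t\,dt .
\]
The limit is a centred Gaussian vector.
\end{theorem}

\begin{proof}
There is $c>0$ such that $\|y(\theta)-y(\theta^\star)\|\ge c|\theta-\theta^\star|$ on $\Theta$. Near $\theta^\star$ this follows from Proposition~\ref{prop:J}. Elsewhere it follows from Theorem~\ref{th:main}, Assumption~\ref{A:param} and compactness. By \eqref{eq:basic}, Lemma~\ref{lem:noise} and the boundedness of $\Theta$, all moments of $\ve^{-1}(\hat\theta_\ve-\theta^\star)$ are bounded. So it suffices to prove convergence in probability.

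With probability tending to one, $\hat\theta_\ve$ is an interior point and $\nabla_\theta Q_\ve(\hat\theta_\ve)=0$. Expanding this equation at $\theta^\star$ gives
\[
\mathcal J(\hat\theta_\ve-\theta^\star)=\int_0^T\nabla_\theta y_t(\theta^\star)^*\big(y^\ve_t-y_t(\theta^\star)\big)\,dt+O_\P(\ve^2),
\]
and Lemma~\ref{lem:noise} concludes the proof.
\end{proof}

\section{Examples}\label{S:ex}

\emph{One factor.} For $d=1$, Assumptions \ref{A:res} and \ref{A:order} hold for every admissible system and every $\alpha$, and $\cZ$ is discrete in $\cB$. Consider
\[
b(x)=-x(1+\theta x^2),\qquad h(x)=\frac{x}{\sqrt{1+\theta x^2}},\qquad x_0=\frac{y_0}{\sqrt{1-\theta y_0^2}},
\]
with $\theta\in[0,1]$ and a fixed $y_0\in(0,1)$. For $K=1$ the output is $y_0e^{-t}$, whatever $\theta$. For the fractional kernel, the output of a generic member of this family distinguishes it from every non-conjugate admissible system of dimension one.

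\emph{Affine drift.} Let $b(x)=-\Lambda(x-\bar x)$, with $\Lambda$ satisfying \ref{A:res}. Then $\cB=\R^d$. By \eqref{eq:ML}, $\cZ$ is the union of the $d$ hyperplanes on which a coordinate of $x_0-\bar x$ in the eigenbasis vanishes. On these hyperplanes one factor stays at rest and can be deleted, so the exceptional set cannot be removed from Theorem~\ref{th:main}. Outside them, and under \ref{A:order}, no admissible model with fewer factors reproduces the output, even with a nonlinear drift and another link.

\emph{Polynomial models.} Let $b$ and $h$ be polynomials of any fixed degree, in normal form. Let $\theta$ consist of $x_0$, the eigenvalues and all the remaining free coefficients. Then \ref{A:param} holds automatically. Theorem~\ref{th:clt} applies on any compact set of admissible values, at any generic interior point, under \ref{A:order}. All coefficients are then estimated with rate $\ve^{-1}$ from one scalar path.

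\begin{remark}
The proof relies on analytic continuation from $[0,T]$. It gives no rate in Theorem~\ref{th:cons}, and no explicit lower bound for $\mathcal J$, which may be badly conditioned. We have not treated complex eigenvalues, resonances, or kernels other than the fractional one. We do not know whether \ref{A:order} is necessary.
\end{remark}

\section{Appendix}\label{S:app}

We write $b(x)=-\Lambda x+N(x)$, with $N(x)=O(|x|^2)$ at the origin.

\begin{proof}[Proof of Lemma~\ref{lem:density}]
\emph{Step 1: analyticity.} The function $\xi(u)=X_{tu}$ solves $\xi=x_0+zK\star b(\xi)$ in $\mathcal C([0,1])$, with $z=t^\gamma$. This equation is analytic in $\xi$, in $z$ and in any parameter. Its differential in $\xi$ is the identity minus a Volterra operator, and so is invertible. By the implicit function theorem, $X_t$ is jointly real analytic in $t^\gamma$ and in the parameters.

\emph{Step 2: complex times.} Choose $\vartheta\in(\pi/2,\pi)$ with $\vartheta<\pi/\gamma-\pi/2$, and let $G(t)=t^{\gamma-1}E_{\gamma,\gamma}(-\Lambda t^\gamma)$. On closed sectors contained in $\gamma\pi/2<|\arg z|\le\pi$, one has $E_\gamma(z)=O(z^{-1})$ and $E_{\gamma,\gamma}(z)=O(z^{-2})$ at infinity \cite[Theorem 1.4]{Pod}. Cauchy's formula around the spectrum of $\Lambda$ gives, for $|\arg t|\le\vartheta$,
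\[
|E_\gamma(-\Lambda t^\gamma)|\le c(1+|t|)^{-\gamma},\qquad |G(t)|\le c|t|^{\gamma-1}(1+|t|)^{-2\gamma}.
\]
By variation of constants, for $R,\tau\ge0$,
\begin{gather*}
X_{R+\tau}=H_R(\tau)+\int_0^\tau G(\tau-u)N(X_{R+u})\,du,\\
H_R(\tau)=E_\gamma(-\Lambda(R+\tau)^\gamma)x_0+\int_0^RG(\tau+u)N(X_{R-u})\,du .
\end{gather*}
The function $H_R$ extends holomorphically to $|\arg\tau|\le\vartheta$, where $|\tau+u|\ge c(|\tau|+u)$. Since $X_t\to0$, its supremum on this sector tends to $0$ as $R\to\infty$. For fixed $R$ it is $O((1+|\tau|)^{-\gamma})$. For large $R$, the equation is therefore a contraction on a small ball of bounded holomorphic functions on the sector. Convolution with $|G|$ along a ray is bounded for the weight $(1+|\tau|)^{-\gamma}$, and $|N(x)|/|x|$ is small on the ball. So the Picard iterates are bounded for this weight too. Thus $X$ extends to $R+\{|\arg\tau|\le\vartheta\}$, with $X_{R+\tau}=O((1+|\tau|)^{-\gamma})$. By Step 1, all this holds uniformly for parameters in a small complex neighbourhood. In particular the basin of $0$ is open.

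\emph{Step 3: the density.} Let $\hat g(p)=\int_0^\infty e^{-pt}(g(X_t)-g(0))\,dt$ and $\varphi_*=\vartheta-\pi/2$. We take $R$ large and rotate the part $t>R$ of the contour. This extends $\hat g$ to $|\arg p|<\pi+\varphi_*$, with $\hat g(p)=O(|p|^{\gamma-1})$ at $0$. For $|\arg\sigma|<\varphi_*$, we set
\[
u_g(\sigma)=\frac{\hat g(e^{-\ii\pi}\sigma)-\hat g(e^{\ii\pi}\sigma)}{2\pi\ii}
=\frac1{2\pi\ii}\int e^{\sigma t}\big(g(X_t)-g(0)\big)\,dt,
\]
where the integral runs upwards along the boundary of $R+\{|\arg\tau|\le\vartheta\}$. This is a density. By the theorems of Fubini and Cauchy, its Laplace transform is $g(X_t)-g(0)$ for $t>R$. Let $f=u_{\mathrm{id}}$. By uniqueness of Laplace transforms, the monomial $x^k$ gives $f^{*k}$. Summing the Taylor series of $g$ under the last integral, we obtain $g(0)+u_g=g[f]$. This proves 1).

Let $\hat X$ be the Laplace transform of $X$ and $P(\sigma)=\hat X(e^{\ii\pi}\sigma)$. Equation \eqref{eq:det} gives $p^\gamma\hat X(p)=p^{\gamma-1}x_0+\hat b(p)$. Subtracting its values at $p=e^{\pm\ii\pi}\sigma$, we get \eqref{eq:f} for $|\arg\sigma|<\varphi_*$, with
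\begin{equation}\label{eq:nu}
\nu(\sigma)=\frac{\sin\pi\gamma}{\pi}\,\sigma^\gamma\Big(P(e^{-2\ii\pi}\sigma)+\frac{x_0}\sigma\Big),
\qquad P(\sigma)=P(e^{-2\ii\pi}\sigma)-2\pi\ii f(\sigma).
\end{equation}

\emph{Step 4: the other sheets.} Equation \eqref{eq:f} reads
\[
f=(e^{\ii\pi\gamma}\sigma^\gamma+\Lambda)^{-1}(\nu+N[f]).
\]
Consider a bounded star-shaped set on which the inverse is bounded by $M$ and $|\nu|\le MK(|\sigma|)$. Let $N^\sharp$ be a convergent scalar majorant of $N$, of order at least two. The Picard iterates started from $0$, and their successive differences, are dominated by those of the scalar equation
\[
u=M^2z+MN^\sharp(u),
\]
in which $z^n$ stands for $|\sigma|^{n\gamma-1}/\Gamma(n\gamma)$. This equation has a convergent power series solution $u(z)$ with $u(0)=0$. So the iterates converge on the whole set, and the limit is analytic in the parameters. The solution is unique on each ray, by Gronwall's inequality.

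For $\arg\sigma>-\varphi_*$, the matrix $e^{\ii\pi\gamma}\sigma^\gamma+\Lambda$ is singular only at the points $\lambda^{1/\gamma}e^{\ii\varphi_j}$, where $\lambda$ is an eigenvalue. Let $r_0$ be their smallest modulus. Initially $P$ is known for $-2\pi-\varphi_*<\arg\sigma<\varphi_*$. The first formula in \eqref{eq:nu} gives $\nu$ on one more turn. We solve for $f$ on this turn, off the cuts, and the second formula then extends $P$. We repeat this procedure. Each cut of $\nu$ is a cut of $P$ rotated by $2\pi$, which proves 2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
1) For $x\ge0$ let $\psi(x)=\dist(x,\Sigma\cup\{0\})$. This function is $1$-Lipschitz and subadditive. For $L>0$, $0<\eta<1$ and $0<\kappa'\le\kappa$, we set
\[
U=\{x+\ii y:\ 0<x<L,\ \kappa'(\eta x-\psi(x))<y<\kappa x\}.
\]
The closure of $U$ does not meet $\Sigma$. A point of $U$ can be written $s=\ell+\ii(a_1\ell-a_2\psi(\ell))$, with $\kappa'\eta<a_1<\kappa$ and $0\le a_2\le\kappa'$. We join $0$ to $s$ by the graph of
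\[
y(x)=a_1x-a_2\,\frac{\psi(\ell)\,\psi(x)}{\psi(x)+\psi(\ell-x)},\qquad 0\le x\le\ell,
\]
the last term being zero if $\psi(\ell)=0$. Since $\psi(\ell)\le\psi(x)+\psi(\ell-x)$, this path lies in $U$ and has slope at most $2\kappa$. It is invariant under $\sigma\mapsto s-\sigma$. We use it to define $u*v(s)$ for functions $u,v$ which are holomorphic on $U$ and $O(x^{\gamma-1})$.

The vertical sections of $U$ are intervals. By Cauchy's theorem, the integral is therefore the same along all Lipschitz graphs on which $\sigma$ and $s-\sigma$ stay in $U$. For $s'$ near $s$ we may use the above path multiplied by $s'/s$, so $u*v$ is holomorphic. If $|u|\le\bar u(\re s)$ and $|v|\le\bar v(\re s)$ on $U$,\[
|u*v(s)|\le(1+2\kappa)(\bar u\star\bar v)(\re s).
\]
Hence \eqref{eq:powers} and the Picard iteration of Step 4 above remain valid on $U$, with other constants.

Under the hypothesis of 1), $\Lambda-s^\gamma$ has a bounded inverse on $U$. So $f$ and all $g[f]$ extend to $U$. Every positive number outside $\Sigma$ belongs to $U$ for large $L$ and small $\eta$. This proves 1).

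2) Adding $\omega$ to the generators changes nothing in $\Sigma\cap(0,\omega)$, so we assume $\omega\in\Sigma$. On $(0,\omega)$, we put
\[
\chi(x)=\psi(\omega-x)-\psi(x),\qquad \mu(x)=\psi(\omega-x)+\psi(x).
\]
The function $\chi$ vanishes near both ends of the interval. Since $\omega\notin\Sigma+\Sigma$, there is $c\in(0,1]$ with $\mu(x)\ge c\min(x,\omega-x)$. For small $\delta$, let
\[
s_1=\omega-\delta,\qquad L=\omega-\delta/2,\qquad \eta=c\delta/(8\omega).
\]
The part of the closure of $U$ on or below the real axis lies over $\{x\le L:\psi(x)\ge\eta x\}$. The function $f$ is regular at every positive point of this set, and it is a density on a full sector near $0$. So we can choose $\kappa'$ so small that $f$ is holomorphic and $O(x^{\gamma-1})$ on $U$. We then take $\kappa_0\le c\kappa'/16$, so that $V\subset U$.

For $\tau\in V$ and $s=s_1+\tau$, we join $\tau$ to $s_1$ by the graph of $\kappa'\chi(x)/2$ plus an affine function. We claim that $\sigma$ and $s-\sigma$ stay in $U$ along this path. Let $x\in[\re\tau,s_1]$ be the real part of either point. We have $\chi(\omega-x)=-\chi(x)$ and $|\re s-\omega|<\delta$. So the imaginary part of the point is
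\[
y=\kappa'\chi(x)/2+e,\qquad |e|\le|\im\tau|+\kappa'\delta,
\]
and the term $\kappa'\delta$ is absent in fixed neighbourhoods of $0$ and $\omega$. As $\mu(x)\ge c\min(x,\delta)$, we have $|\im\tau|\le\kappa'\mu(x)/8$ and $\eta x\le\mu(x)/8$. Outside these neighbourhoods, $\delta\le\mu(x)/8$ if $\delta$ is small. Therefore
\[
y-\kappa'(\eta x-\psi(x))\ge\frac{\kappa'\mu(x)}8>0,\qquad
y\le\tfrac34\kappa'\psi(\omega-x)<\kappa x,
\]
which proves the claim.

Consequently, the integral along this path
\[
B(u,v)(\tau)=\int_\tau^{s_1}u(\sigma)v(s-\sigma)\,d\sigma
\]
belongs to $\cH$. Its norm is at most a constant times the product of the suprema of $x^{1-\gamma}|u|$ and $x^{1-\gamma}|v|$ on $U$. Let $u$ and $v$ be monomials in $f$, and let $\tau\in V_+$. We deform the segment $[0,s]$ into $[0,\tau]$, followed by the above path and by $[s_1,s]$. This is allowed, because the union of $U$ and of the upper half of the sector has intervals as vertical sections. We obtain
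\[
\cT(u*v)=u*\cT v+v*\cT u+B(u,v).
\]
By induction, the remainder in \eqref{eq:chain} for $g(x)=x^k$ is a sum of fewer than $|k|$ terms of the form $f^{*k'}*B(f^{*k''},f_l)$, with $|k'|+|k''|=|k|-1$. By \eqref{eq:powers}, its norm in $\cH$ is $O(\varrho^{|k|})$ for every $\varrho>0$. Summing the Taylor series of $g$ proves \eqref{eq:chain}.

These remainders involve $f$ only on $U$. Under the hypothesis of 1), $\Lambda-s^\gamma$ remains invertible on the closure of this fixed set for all nearby complex values of the parameter. The Picard iteration then shows that $f$ is analytic in the parameter, for the weighted supremum norm on $U$. This gives the last assertion.
\end{proof}

\end{document}
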